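# A Sharp Threshold for Topological Link Prediction in Sparse Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Link predictors that combine a stochastic block model (SBM) with persistent homology raise a basic question: when does a topological summary already contain the community information, and when is the block model indispensable? We answer it for summaries that grow a filtration through the graph once and record the sizes and incidence counts of its cells. The filtration may be learned adaptively and may read every edge. The graph has bounded average degree, any fixed number of communities, and any fixed number of directed relation types. The threshold is $\rho_4=1$, where $\rho_4=\|\sum_r d_rT_r^{\otimes4}\|$, and $d_r$ and $T_r$ are the mean degree and the community transition operator of relation $r$. Above it, $O(\log N)$ cells suffice to predict a link in a graph with $N$ nodes. Below it, no summary with $N^{c}$ cells, for a constant $c>0$, can predict the link or distinguish the graph from one without communities. For undirected graphs the threshold is $d\lambda^4=1$, strictly above the Kesten–Stigum threshold $d\lambda^2=1$. It also governs the geodesic nerve for anywhere from two to nearly linearly many landmarks. For two symmetric communities the transition is all-or-nothing: the same summary is useless below the threshold and Bayes optimal above it.

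## 1 Introduction

Citation networks and knowledge graphs are sparse, and a typical pair of their nodes is far apart. To decide whether such a pair is likely to be linked, a predictor needs global information. One source is a fitted block model. Another is topology: grow a filtration from the nodes of interest, and record how components merge and cycles appear.

Chen, Guo & Ma combine the two. Their network receives a spectral estimate of the edge probability matrix together with persistence images of rooted subgraphs, and their ablation study finds that both inputs help. Their theory concerns only the first input, in graphs of at least logarithmic degree. It does not say what the topological input can learn, or whether a deeper or better filtration would make the block model unnecessary.

We study this question at bounded average degree. Features of bounded neighborhoods are known to be uninformative there, so we let the filtration run through the whole graph and let its growth rule adapt to what it has seen. Our contributions are as follows.

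- **A converse for learned filtrations.** If $\rho_4<1$, a one-pass summary with $m$ cells holds information of order at most $m(m/N)^{\kappa}$ about the labels, outside an event of small probability. Here $\kappa>0$ depends only on the model. There is no restriction on computation or on the number of edges read (Theorem 5.5).
- **A matching construction.** If $\rho_4>1$, a filtration that follows selected relation paths predicts links with logarithmically many cells per root. The relation operators need not commute (Theorem 5.6).
- **Consequences for a standard summary.** The nerve of the geodesic cover is informative when $d\lambda^4>1$ and uninformative when $d\lambda^4<1$, at essentially every resolution (Theorem 5.7). With two symmetric communities, the nerve and local neighborhoods together pass directly from useless to Bayes optimal (Theorem 5.8).

## 2 Related Work

**Topological Graph Learning.** Persistent homology has been used for link prediction by Bhatia et al. (2018), Yan et al. (2021), and Chen, Guo & Ma. Learned filtrations appear in Hofer et al. (2020). Our nerve is a Mapper-type construction (Singh et al., 2007). Theory in this area mainly concerns expressivity (Ballester & Rieck, 2024), while Jung (2021) studies barcodes of block structures empirically. Ghoroghchian et al. (2021) analyze block models coarsened along groups that are fixed before the edges are drawn. Our cells are grown from the edges, and all of their community signal comes from that dependence. We know of no earlier sharp threshold for topological summaries of a bounded-degree block model.

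**Stochastic Block Model.** For two symmetric communities, weak recovery is possible exactly when $d\lambda^2>1$ (Decelle et al., 2011; Massoulié, 2014; Mossel et al., 2015; 2018). Local algorithms cannot attain it (Kanade et al., 2014), but the matrix of all pairwise distances can (Stephan & Massoulié, 2019). Models with typed edges were studied by Heimlicher et al. (2012).

The closest earlier work is the sphere comparison algorithm of Abbe & Sandon (2015), which counts edges between two large spheres. In our notation, their Theorem 2 assumes $d\lambda_*^2>4$, $d\lambda_*^4>4$ and $d\lambda_*^8>1$, where $\lambda_*$ is the smallest nonzero eigenvalue in modulus. Our positive results use their statistic. Our main additions are the converse and the exact threshold for several relations.

We borrow several other ideas. The passage from noisy boundary information to Bayes optimality follows Mossel et al. (2016) and uses the theorem of Yu & Polyanskiy (2022). The number $\rho_4$ is a generalized joint spectral radius, whose tensor formula and extremal norms are classical (Protasov, 1997; Blondel & Nesterov, 2005). Sequential relative entropy bounds are standard in graph testing (Liu et al., 2022). Step 2 of Appendix B.3 is an elementary bound for the permutation mixtures studied by Han & Niles-Weed (2024).

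## 3 Topological Summaries: Undirected Graph

### 3.1 Stochastic Block Models and Link Prediction

Nodes $1,\dots,N$ have independent labels $g_i\in\{1,\dots,K\}$ with law $\pi$. Given the labels, edges appear independently with probabilities

$$P_{ij}=\frac dN\,W(g_i,g_j),\qquad \sum_bW(a,b)\pi_b=1,$$

where $W$ is symmetric. Let $A$ be the adjacency matrix. Let $\lambda$ be an eigenvalue of the stochastic matrix $(W(a,b)\pi_b)$ with second largest modulus.

The nodes $1,\dots,\ell$, with $\ell\ge2$, are called *roots*. For $\ell=2$ they are the endpoints of a candidate link. For large $\ell$ they are random landmarks. Given a summary $Y$ of the graph, define

$$\operatorname{Gain}(Y)=\operatorname*{avg}_{u<v\le\ell}\operatorname{Var}\big(\mathbb E[NP_{uv}\mid Y]\big),$$

$$\operatorname{Dep}(Y)=\operatorname*{avg}_{u<v\le\ell}\operatorname{TV}\big(\mathcal L(g_u,g_v,Y),\ \pi\otimes\pi\otimes\mathcal L(Y)\big).$$

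The gain is the largest reduction in mean squared error, relative to a constant, that any decoder of $Y$ can achieve for $NP_{uv}$. Since $W$ is bounded, $\operatorname{Gain}\le C\operatorname{Dep}$.

### 3.2 The Geodesic Nerve

The *depth* of a node is its distance to the set of roots. Its *owner* is the nearest root, with ties resolved by smallest index. Let $V_{u,j}$ be the set of nodes with owner $u$ and depth $j$. The *geodesic nerve* $\mathcal N_R$ records the sizes of the cells $V_{u,j}$ with $j\le R$, and the numbers of edges within each cell and between each pair of cells. We write $\mathcal N_\infty$ when all finite depths are included.

Each set $\bigcup_{i\le j}V_{u,i}$ is connected. So, viewing the graph as a one-dimensional complex, $\mathcal N_\infty$ determines the ordinary barcodes in dimensions 0 and 1 of the depth filtration on any union of Voronoi regions. It also determines the pooled graph obtained by contracting these regions.

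## 4 Topological Summaries: Knowledge Graph

### 4.1 Block Models with Directed Relations

Let $\mathcal R$ be a finite set of relations with an involution $r\mapsto\bar r$ that reverses direction. An undirected relation has $\bar r=r$. Given the labels, the variables $A_{ij}\in\mathcal R\cup\{0\}$, $i<j$, are independent, $A_{ji}$ is the reverse of $A_{ij}$, and

$$P^r_{ij}=\mathbb P(A_{ij}=r\mid g)=\frac{d_r}{N}W_r(g_i,g_j),\qquad d_{\bar r}=d_r,\quad W_{\bar r}=W_r^{\top}.$$

Put $d=\sum_rd_r$. The gain is now summed over $r$. The *null model* has $W_r\equiv1$ for all $r$.

Let $\mathbb H$ be the space of mean-zero functions in $L^2(\pi)$, and let $e_a=\mathbf 1_a/\pi_a-1\in\mathbb H$. Then $\langle e_a,h\rangle=h(a)$ for $h\in\mathbb H$, $\sum_a\pi_ae_a=0$, and $\sum_a\pi_ae_a\otimes e_a=I$. Define

$$(T_rh)(b)=\sum_a\pi_ah(a)W_r(a,b).$$

Under Assumption 5.2 below, $T_r$ is a contraction of $\mathbb H$, $T_{\bar r}=T_r^*$, and

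$$W_r(a,b)=1+\langle T_re_a,e_b\rangle. \tag{1}$$

The threshold parameter is the operator norm

$$\rho_4=\Big\|\sum_rd_r\,T_r^{\otimes4}\Big\|\quad\text{on }\mathbb H^{\otimes4}.$$

For one undirected relation, $\rho_4=d\lambda^4$.

For a set $V$ of nodes, put $M(V)=\sum_{i\in V}e_{g_i}$. If $V$ is nonempty, its *bias* is $h_V=M(V)/|V|$.

### 4.2 Learned Filtrations

A *filtration scheme* maintains disjoint *open cells*. Initially each root is a cell, and all other nodes form one cell, the *reservoir*. The scheme repeatedly performs one of three operations.

- **Split.** Divide an open cell uniformly at random into two parts of chosen sizes.
- **Merge.** Unite two open cells.
- **Insert.** Add an open cell $F$ to the filtration, after which it is no longer open. Each node $i$ of another open cell receives the *mark* $(k_r)_{r\in\mathcal R}$, where $k_r=\#\{x\in F:A_{xi}=r\}$. The scheme is told the histogram of marks in each open cell, and the number of edges of each class $\{r,\bar r\}$ inside $F$. Any open cell may then be divided according to a function of the mark that was chosen before the insertion.

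Every choice is an arbitrary function of the earlier reports. Randomized schemes are handled by conditioning on their random seed. The list of reports is the *transcript*. Empty cells are discarded.

A scheme has *size* at most $m$ if $\ell+1$, plus the total number of parts specified in splits and divisions, never exceeds $m$. A cell that is not divided costs nothing. In particular, there are never more than $m$ open and inserted cells together.

For example, insert the cells $V_{u,j}$ in order of depth and then of owner. At each insertion, divide the reservoir into nodes with zero and nonzero marks. The latter form $V_{u,j+1}$. The transcript determines $\mathcal N_R$, and the size is at most $\ell(2R+4)$. Other schemes follow chosen relations, or give priority to nodes with many inserted neighbors. By splitting cells into singletons, a scheme can also read a neighborhood exactly, at a cost proportional to its number of nodes.

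## 5 Theoretical Guarantees

Assumptions 5.1 and 5.2 hold throughout. Constants depend only on the model, and $N$ is large.

**Assumption 5.1.** The parameters $K,\pi,\mathcal R,d_r,W_r$ are fixed. All $\pi_a$, $d_r$ and $W_r(a,b)$ are positive, and $d>1$.

**Assumption 5.2.** For all $r$ and $a$, $\sum_bW_r(a,b)\pi_b=1$.

**Assumption 5.3.** The ratio $s=N/\ell$ satisfies $\log s/\log\log N\to\infty$.

Assumption 5.2 says that expected degrees do not depend on the community. Without it, degrees already give a positive gain and there is no threshold. Assumption 5.3 is used only where stated. It allows every $2\le\ell\le N^{1-\epsilon}$.

**Lemma 5.4** (Bias cannot be amplified). *Suppose $\rho_4<1$. There is $p\in(2,4)$ such that, for every scheme of size at most $m$ and every $B\ge1$, with probability at least $1-C/B$,*

$$\sum_V|V|\,\|h_V\|^p\le Bm\quad\text{at all times}. \tag{2}$$

*The sum is over all open and inserted cells.*

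**Theorem 5.5** (Impossibility). *Suppose $\rho_4<1$, and let $\kappa=4/p-1>0$. Let $Y$ be the transcript of any scheme with $\ell$ roots and size at most $m\le N$. Put $\Delta=m(m/N)^\kappa$. Then*

$$\operatorname{Dep}(Y)\le C(\Delta/\ell)^{1/4},\qquad \operatorname{TV}\big(\mathcal L(Y),\mathcal L_{\rm null}(Y)\big)\le C\Delta^{1/4}.$$

**Remark 1.** For one undirected relation, any $p\in(2,4)$ with $d\lambda^p<1$ works. Both bounds vanish when $m=o(N^{1-p/4})$. The first also vanishes whenever $s\to\infty$ and $m=\ell s^{o(1)}$. Some limit on size is necessary, because a scheme of size $O(N)$ can read the whole graph exactly.

**Theorem 5.6** (Achievability). *Suppose $\rho_4>1$ and Assumption 5.3 holds. There is a scheme of size $O(\ell\log s)$ whose transcript satisfies $\liminf_N\operatorname{Gain}(Y)>0$.*

**Theorem 5.7** (Geodesic nerve). *Consider one undirected relation, and suppose Assumption 5.3 holds.*

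*(a) If $d\lambda^4<1$, then $\operatorname{Dep}(\mathcal N_\infty)\to0$. For bounded $\ell$, the law of $\mathcal N_\infty$ is also within $o(1)$ in total variation of its law in the Erdős–Rényi graph. For any fixed $H$, both statements remain true when the rooted subgraph induced on depths at most $H$ is added to the summary.*

*(b) If $d\lambda^4>1$, then $\liminf_N\operatorname{Gain}(\mathcal N_\infty)>0$.*

**Remark 2.** Part (a) includes every function of the $H$-hop subgraphs, such as their persistence images under degree, closeness or betweenness filtrations.

A heuristic explains the fourth power. A cell at depth $j$ has about $d^j$ nodes and bias of order $\lambda^j$. An edge between two cells carries the product of their biases. When the cells fill the graph, the contracted graph therefore has Kesten–Stigum ratio about $d^j(\lambda^{2j})^2=(d\lambda^4)^j$.

For the last theorem take $\ell=2$, uniform labels $\sigma_i=\pm1$, and $W=1+\lambda\sigma_i\sigma_j$ with $0<|\lambda|<1$. Let $Y_H$ consist of two parts:

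- the subgraph induced on depths at most $H$, with its nodes listed in breadth-first order and ties broken at random;
- the full geodesic nerve of the graph on depths at least $H$, with the nodes of depth $H$ as its roots.

**Theorem 5.8** (All or nothing). *If $d\lambda^4<1$, then $\mathbb E[NP_{12}\mid Y_H]\to d$ in $L^2$ for every fixed $H$. If $d\lambda^4>1$, then*

$$\lim_{H\to\infty}\limsup_{N\to\infty}\ \mathbb E\Big(\mathbb E[NP_{12}\mid Y_H]-\mathbb E[NP_{12}\mid A]\Big)^2=0.$$

**Remark 3.** When $d\lambda^2>1$, polynomial-time weak recovery (Massoulié, 2014; Mossel et al., 2018) and exchangeability give $\liminf\operatorname{Gain}(A)>0$. So for $d^{-1/2}<|\lambda|<d^{-1/4}$, a block model estimator predicts links and these summaries do not. For $|\lambda|>d^{-1/4}$, no additional input computed from the graph improves on $Y_H$ in the limit.

## 6 Examples

This section evaluates the threshold in three cases. We report no experiments.

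**Two Communities.** For $d=4$, the window in Remark 3 is $1/2<\lambda<1/\sqrt2$. It corresponds to between 75% and about 85% of edges lying within communities.

**Co-Block Models.** Take one directed relation and its reverse, with independent sender and receiver clusters. The ranges of $T_r$ and $T_r^*$ are then orthogonal, so $\rho_4=d_r\|T_r\|^4$. Here $d_r$ is the mean out-degree, and $\|T_r\|$ is the second singular value of the normalized block matrix.

**Discarding Relation Types.** For two symmetric communities and undirected relations, $\rho_4=\sum_rd_r\lambda_r^4$. Take $(d_1,\lambda_1)=(4,0.8)$ and $(d_2,\lambda_2)=(2,0)$, so that $\rho_4\approx1.64$. If the types are discarded, $d\lambda^4\approx0.49$ and $d\lambda^2\approx1.71$. The communities remain detectable, but the summaries lose them.

## 7 Conclusion

The parameter $\rho_4$ decides whether a compact one-pass topological summary of a sparse block model can predict links. We have not treated the boundary $\rho_4=1$, degree correction or node features, and the positive results use the model parameters. The converse also does not cover unbounded-radius features that revisit edges, such as extended persistence or the filtration by the sum of the distances to two roots. Whether a bounded number of passes changes the threshold is open.

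## A Derivation of the Threshold

For a word $w=r_1\cdots r_L$, put $d_w=\prod_id_{r_i}$, $T_w=T_{r_L}\cdots T_{r_1}$ and $\bar w=\bar r_L\cdots\bar r_1$. Thus $T_{\bar w}=T_w^*$. The empty word has $d_w=1$ and $T_w=I$.

**Lemma A.1.** *(a) If $\rho_4<1$, there are $L\geq1$, $p\in(2,4)$ and $\theta\in(0,1)$ such that $f(h)=\sum_{|w|<L}d_w\|T_wh\|^p$ satisfies*

$$\|h\|^p\le f(h)\le C\|h\|^p,\qquad \sum_rd_rf(T_rh)\le\theta f(h). \tag{3}$$

*(b) If $\rho_4>1$, there is a set $\mathcal W$ of words of a common length with the following property. For $D=\sum_{w\in\mathcal W}d_w$, the operator $S=D^{-1}\sum_{w\in\mathcal W}d_wT_w$ is positive semidefinite, and $\mu=\|S\|\le1$ satisfies $D\mu^4>1$.*

*Proof.* The operator $\mathbf T=\sum_rd_rT_r^{\otimes4}$ is self-adjoint, and $\mathbf T^L=\sum_{|w|=L}d_wT_w^{\otimes4}$. Let $x,y$ range over an orthonormal basis of $\mathbb H$. Then

$$\rho_4^L\le\sum_{|w|=L}d_w\|T_w\|^4\le C\sum_{x,y}\sum_{|w|=L}d_w\langle T_wx,y\rangle^4=C\sum_{x,y}\langle\mathbf T^Lx^{\otimes4},y^{\otimes4}\rangle\le C'\rho_4^L. \tag{4}$$

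(a) Choose $L$ with $C'\rho_4^L<1/2$. By continuity, $\sum_{|w|=L}d_w\|T_w\|^p\le1/2$ for some $p\in(2,4)$. The two-sided bound on $f$ is immediate, and

$$\sum_rd_rf(T_rh)=f(h)-\|h\|^p+\sum_{|w|=L}d_w\|T_wh\|^p\le f(h)-\tfrac12\|h\|^p\le\theta f(h).$$

(b) By (4), some pair $x,y$ has $\sum_{|w|=L}d_w\langle T_wx,y\rangle^4\ge c\rho_4^L$. Words with $|\langle T_wx,y\rangle|\le d^{-L}$ contribute at most 1 to this sum. Group the others into $O(L)$ classes by the sign of $\langle T_wx,y\rangle$ and the dyadic range $(t,2t]$ of its modulus.

For large $L$, some class $\mathcal W_0$ has $D_0t^4>1$, where $D_0=\sum_{w\in\mathcal W_0}d_w$. Its average $\bar T=D_0^{-1}\sum_{w\in\mathcal W_0}d_wT_w$ has norm at least $t$. Take $\mathcal W=\{w\bar w':w,w'\in\mathcal W_0\}$. Then $D=D_0^2$, $S=\bar T^*\bar T$, and $D\mu^4=(D_0\|\bar T\|^4)^2>1$. ∎

## B Proofs and Lemmas

The *state* of a scheme consists of all labels, the current cells, and the history of the process. Given the state, the variables $A_{ij}$ with both endpoints open are independent with their original laws, because none has been examined. The cited facts (F1)–(F4) are stated in Appendix B.8.

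### B.1 The Marks of One Insertion

Fix the state and the inserted cell $F$. Put

$$n=|F|,\qquad\alpha=n/N,\qquad\eta^2=\|h_F\|^2+1/n,\qquad t_r=T_rh_F.$$

Note that $\eta$ is bounded. Let $q$ be the null law of a mark $k$, and write $|k|=\sum_rk_r$. This law is multinomial, so

$$\mathbb E_qk_r=\alpha d_r,\qquad\operatorname{Var}_qk_r\le\alpha d_r,\qquad q(|k|=j)\le(\alpha d)^j/j!.$$

Let $\Lambda_k(b)$ be the likelihood ratio, with respect to $q$, of the mark of a node with label $b$.

**Lemma B.1.** *We have $C^{-|k|-1}\le\Lambda_k\le C^{|k|+1}$ and*

$$\Lambda_k=1+\sum_r(k_r-\alpha d_r)t_r+\mathrm{Rem}_k,\qquad|\mathrm{Rem}_k|\le C^{|k|+1}\eta^2\alpha^{(2-|k|)_+}. \tag{5}$$

*Proof.* Let $\omega_x=\sum_rd_rW_r(g_x,b)$. Let $r_1,\dots,r_{|k|}$ list each $r$ exactly $k_r$ times. Then

$$\Lambda_k(b)=\prod_{x\in F}\frac{1-\omega_x/N}{1-d/N}\ \cdot\operatorname*{avg}_{x_1,\dots,x_{|k|}\in F\text{ distinct}}\ \prod_i\frac{W_{r_i}(g_{x_i},b)(1-d/N)}{1-\omega_{x_i}/N}.$$

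Positivity of the $W_r$ gives the two-sided bound.

By (1), the first factor is $\exp(-\alpha\sum_rd_rt_r(b))\,(1+O(\alpha^2/n))$. In the second factor, we make two replacements. Dropping the ratios $(1-d/N)/(1-\omega_x/N)$ costs $C^{|k|}\alpha/n$, and is needed only if $|k|\ge1$. Sampling the $x_i$ with replacement costs $C^{|k|}/n$, and is needed only if $|k|\ge2$. Thus, up to the error allowed in (5),

$$\Lambda_k(b)=e^{-\alpha\sum_rd_rt_r(b)}\prod_r(1+t_r(b))^{k_r}.$$

The second derivatives of this expression in the bounded variables $t_r(b)$ are at most $C^{|k|+1}\alpha^{(2-|k|)_+}$ in modulus. Taylor's formula gives (5). ∎

Write $\Lambda_{(r)}$ for the ratio at the mark that consists of a single $r$-edge. From (5),

$$\Lambda_0=1+O(\alpha\eta),\quad\Lambda_{(r)}=1+t_r+O(\alpha\eta),\quad\Lambda_k=1+O(C^{|k|}\eta),\quad\mathbb E_q\mathrm{Rem}_k^2\le C\alpha^2\eta^4. \tag{6}$$

### B.2 Proof of Lemma 5.4

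Take $f$ from Lemma A.1, and let $\operatorname{Br}(h,\delta)=f(h+\delta)-f(h)-\langle\nabla f(h),\delta\rangle$. The function $f^{1/p}$ is a norm, $\|\nabla f(h)\|\le C\|h\|^{p-1}$, and $\|\nabla^2f(h)\|\le C\|h\|^{p-2}$. Taylor's formula, the triangle inequality and Young's inequality give, for every $\epsilon>0$,

$$\operatorname{Br}(h,\delta)\le C\big(\|h\|^{p-2}\|\delta\|^2+\|\delta\|^p\big), \tag{7}$$

$$\operatorname{Br}(h,x+y)\le(1+\epsilon)f(x)+C_\epsilon\big(\|h\|^p+\|y\|^p\big). \tag{8}$$

For $z\in\mathbb R_+^K$, put $|z|=\sum_az_a$, $h(z)=\sum_az_ae_a/|z|$ and $\Phi(z)=|z|f(h(z))$, with $\Phi(0)=0$. The function $\Phi$ is convex and positively homogeneous, hence subadditive. We write $\Phi(V)$ for its value at the label counts of $V$.

*Step 1: sampling noise costs a constant per cell.* Let $z$ be a random count vector with mean $\bar z$. Suppose that it is either a sum of independent vectors, each zero or a coordinate vector, or the count vector of a uniform sample of fixed size from a cell. We claim that

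$$\mathbb E\Phi(z)\le\Phi(\bar z)+C. \tag{9}$$

We may assume $\bar z\neq0$. Put $\bar h=h(\bar z)$ and $\Xi=\sum_az_a(e_a-\bar h)$. Then $\mathbb E\Xi=0$, $\mathbb E\|\Xi\|^2\le C|\bar z|$ and $\|\Xi\|\le C|z|$. Biases are bounded, so (7) gives, with the convention $0/0=0$,

$$\Phi(z)\le|z|f(\bar h)+\langle\nabla f(\bar h),\Xi\rangle+C\|\Xi\|^2/|z|.$$

On the event $|z|\ge|\bar z|/2$, the last term contributes $O(1)$ in expectation. The complement has probability at most $4/|\bar z|$ by Chebyshev's inequality, and there the last term is $O(|\bar z|)$. This proves (9).

Consequently, a split raises $\sum\Phi$ by $O(1)$ in expectation, and a merge does not raise it. Initially $\mathbb E\sum\Phi\le C(\ell+1)$.

*Step 2: the drift in an insertion.* Let $V\ne F$ be an open cell with bias $h$. The expected number of its nodes with label $b$ and mark $k$ is

$$z_k(b)=|V|\,\pi_b(1+h(b))\,q(k)\Lambda_k(b).$$

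By (9) and subadditivity, the expected total potential of the parts of $V$ is at most $\sum_k\Phi(z_k)$, plus $C$ per part if $V$ is divided.

Put $\bar\Lambda_k=\sum_b\pi_b(1+h(b))\Lambda_k(b)$. Then $|z_k|=|V|q(k)\bar\Lambda_k$ and $h(z_k)=h+\delta_k$, where

$$\delta_k=(1+h)(\Lambda_k-\bar\Lambda_k)/\bar\Lambda_k.$$

Since $\sum_k|z_k|\delta_k=0$,

$$\sum_k\Phi(z_k)-\Phi(V)=|V|\sum_kq(k)\bar\Lambda_k\operatorname{Br}(h,\delta_k). \tag{10}$$

By Lemma B.1 and (6), $\|\delta_0\|\le C\alpha\eta$, and $\|\delta_k\|\le C^{|k|}\eta$ for $k\neq0$. By (7) and the tail bound on $q$, the marks with $|k|\ne1$ contribute at most $C\alpha^2(\|h\|^p+\eta^p)$ to the last sum in (10).

The mark $(r)$ has null probability at most $\alpha d_r$. By (6),

$$\bar\Lambda_{(r)}=1+O(\|h\|+\alpha\eta),\qquad\delta_{(r)}=t_r+O(\|h\|+\alpha\eta).$$

Apply (8) and the inequality $C\|h\|\le\epsilon+C_\epsilon\|h\|^p$. This mark contributes at most

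$$\alpha d_r\big[(1+\epsilon)^2f(t_r)+C_\epsilon(\|h\|^p+\alpha\eta^p)\big].$$

Fix $\epsilon$ with $\theta'=(1+\epsilon)^2\theta<1$. Now use (3), the bound $\eta^p\le C(f(h_F)+1/n)$, and $\sum|V|\le N$. The sum of (10) over $V$ is at most

$$\theta'\Phi(F)+C\alpha\Big(1+\Phi(F)+\sum_{V\neq F\text{ open}}\Phi(V)\Big). \tag{11}$$

*Step 3: a supermartingale.* Before operation $t$, let

$$\Psi_t=\sum_{V\text{ open}}\Phi(V)+(1-\theta')\sum_{V\text{ inserted}}\Phi(V).$$

Let $c_t$ be the number of parts charged in that operation. Let $\alpha_t$ be the fraction of nodes that it inserts. Both are determined by the state, and $\sum_t\alpha_t\le1$ and $\sum_tc_t\le m$.

Moving $F$ to the second sum lowers $\Psi$ by $\theta'\Phi(F)$, which cancels the first term of (11). Hence

$$\mathbb E[\Psi_{t+1}\mid\text{state}]\le(1+C\alpha_t)\Psi_t+C(\alpha_t+c_t).$$

It follows that

$$e^{-C\sum_{i<t}\alpha_i}\,\Psi_t+C\Big(m+1-\sum_{i<t}(\alpha_i+c_i)\Big)$$

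is a nonnegative supermartingale with initial mean $O(m)$. The maximal inequality and (3) prove (2). ∎

This proof does not use the law of the edge counts inside $F$. It therefore also applies to the modified process below.

### B.3 Proof of Theorem 5.5

*Step 1: Poisson counts inside $F$.* Replace the edge counts inside $F$ by independent Poisson variables with the same conditional means. The scheme halts if it meets an impossible value.

If $n=1$, there is nothing to replace. If $n\ge2$, each edge class has a mean $\nu\asymp n^2/N$. Reveal the classes in turn. Given the positions of the edges in earlier classes, (F1) puts the next count within $O(1/N)$ of a Poisson law. Its mean $\nu'$ satisfies

$$|\nu'-\nu|\le C(\nu+\text{number of earlier edges})/N.$$

So $\mathbb E|\nu'-\nu|\le C\nu/N$. By (F1), one insertion costs $C(N^{-1}+\alpha N^{-1/2})$ in total variation. The whole replacement costs at most $C(m/N+N^{-1/2})$, in both the block model and the null model.

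*Step 2: the information in one report.* Put $\xi_V=1+|V|\|h_V\|^2$, so that $\alpha\eta^2=\xi_F/N$. We claim that

$$\operatorname{KL}(\text{report given the state}\,\|\,\text{null report})\le\frac{C\xi_F}{N}\sum_{V\text{ open}}\xi_V, \tag{12}$$

where the sum includes $F$. The histograms of different cells and the inner counts are independent under both laws. We can therefore bound them separately.

List the marks of a cell $V\ne F$ in uniformly random order. Let

$$\Gamma(a,b)=\mathbb E_q[(\Lambda_k(a)-1)(\Lambda_k(b)-1)].$$

Let $\tau$ be a uniform permutation of $V$. The second moment of the likelihood ratio of the list with respect to $q^{\otimes|V|}$ is

$$\mathbb E_\tau\prod_{i\in V}\big(1+\Gamma(g_i,g_{\tau(i)})\big)\le\mathbb E_\tau\exp\sum_{i\in V}\Gamma(g_i,g_{\tau(i)}).$$

The inequality holds because all factors are nonnegative.

A transposition changes the exponent by at most $4\|\Gamma\|_\infty$. Reveal $\tau$ one value at a time and apply Hoeffding's lemma to the martingale increments. Relative entropy is at most the logarithm of the second moment, so the contribution of $V$ is at most

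$$|V|\bar\Gamma+C|V|\|\Gamma\|_\infty^2,\qquad\text{where }\ \bar\Gamma=\mathbb E_q\Big(\frac1{|V|}\sum_{i\in V}\Lambda_k(g_i)-1\Big)^2.$$

The average of $t_r(g_i)$ over $V$ is $\langle t_r,h_V\rangle$. By (5) and (6),

$$\bar\Gamma\le C(\alpha\eta^2\|h_V\|^2+\alpha^2\eta^4),\qquad\|\Gamma\|_\infty\le C\alpha\eta^2.$$

Summing over $V$, with $\sum|V|\le N$, gives a bound of the form (12).

By (1), $\sum_{x\ne y\in F}(W_r(g_x,g_y)-1)=O(n^2\eta^2)$. Each inner mean thus differs from its null value by $O(n^2\eta^2/N)$. By (F1), the inner counts contribute at most $Cn^2\eta^4/N=C\xi_F^2/N$. This proves (12).

*Step 3: summation.* Run the process of Step 1 until (2) first fails, and draw all later reports from the null law. This is well defined: the null law depends only on cell sizes, which the earlier reports determine. Call the resulting transcript $Y'$. By Lemma 5.4, there is a coupling with

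$$\mathbb P(Y'\ne Y)\le C\big(1/B+m/N+N^{-1/2}\big). \tag{13}$$

While (2) holds, Hölder's inequality gives

$$\sum_{V\text{ open or inserted}}\xi_V\le m+N^{1-2/p}(Bm)^{2/p}\le2BN^{1-2/p}m^{2/p}.$$

This bounds the sum in (12) at every insertion before the failure time. Applied just before the last such insertion, it also bounds the sum of $\xi_F$ over all of them.

Let $Q$ be the null law of the process of Step 1. The chain rule and convexity of relative entropy give

$$\operatorname{KL}\big(\mathcal L(g,Y')\,\|\,\pi^{\otimes N}\otimes Q\big)\le CB^2N^{1-4/p}m^{4/p}=CB^2\Delta. \tag{14}$$

In particular, $I(g_1,\dots,g_\ell;Y')\le CB^2\Delta$. The labels are independent, so the same bound holds for the sum of $I(g_u,g_v;Y')$ over any $\lfloor\ell/2\rfloor$ disjoint pairs of roots. Average over such matchings and apply Pinsker's inequality. This gives

$$\operatorname{Dep}(Y')\le CB\sqrt{\Delta/\ell}.$$

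Similarly, (14) gives $\operatorname{TV}(\mathcal L(Y'),Q)\le CB\sqrt\Delta$.

Combine these bounds with (13) and Step 1. Take $B=(\ell/\Delta)^{1/4}$ for the first claim and $B=\Delta^{-1/4}$ for the second. If $B<1$, the claim is trivial. Otherwise the remaining errors are absorbed, because $1/N\le m/N\le\Delta/\ell$. ∎

### B.4 Growth along Relation Paths

Fix $\mathcal W,D,S,\mu$ with the properties in Lemma A.1(b). Let $\Pi$ be the orthogonal projection onto the $\mu$-eigenspace of $S$.

To *expand* a cell $F$ along a set of wanted relations, insert it and divide the reservoir as follows. For each node with a nonzero mark, let $r$ be the first relation, in a fixed order, with $k_r\ge1$. If $r$ is wanted, move the node to a new cell $F_r$. All other nodes stay in the reservoir.

A *round* expands a cell along the prefix tree of $\mathcal W$ and merges the cells at its leaves. Given open cells $F_{u,0}$, called *seeds*, we run rounds for all seeds together, level by level and in order of $u$. Let $F_{u,j}$ be the result of $j$ rounds, and put

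$$x_{u,j}=M(F_{u,j})/(D\mu)^j.$$

Since $(D\mu^2)^2>D$, we can fix $\epsilon\in(0,1/2)$ such that the largest integer $J$ with $D^J\le s^{1-\epsilon}$ satisfies

$$(D\mu^2)^J\ge s^{1/2+\epsilon}\quad\text{for large }s. \tag{15}$$

In the corresponding branching process, an individual of label $a$ has independent Poisson numbers of $r$-children of label $b$, with means $d_r\pi_bW_r(a,b)$. A round keeps the descendants along words of $\mathcal W$. It multiplies the expected size by $D$ and applies $DS$ to the expected value of $M$.

Hence $\Pi M_j/(D\mu)^j$ is a martingale whose increments have variance $O((D\mu^2)^{-j})$ per initial individual. As in Kesten & Stigum (1966), it has an $L^2$ limit $X$, and $\mathbb EX=\Pi M_0$.

**Lemma B.2.** *Suppose Assumption 5.3 holds, and put $\Upsilon=\log^3N$. Start from a state with $\|M(\{1,\dots,N\})\|\le\sqrt N\log N$, at most $\ell$ seeds of size $O(\log N)$, and $O(\ell\log N)$ nodes outside the reservoir.*

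*(i) With probability $1-o(1)$, all $u$ and all $j\le J$ satisfy $|F_{u,j}|\le\Upsilon D^j$ and $\|x_{u,j}\|\le\Upsilon$.*

*(ii) With probability $1-o(1)$, one further expansion along $r$ gives cells of size $O(\Upsilon D^J)$ with $M/(D\mu)^J=d_rT_rx_{u,J}+o(1)$, uniformly in $u$.*

*(iii) Fix boundedly many seeds of bounded size. Their $x_{u,J}$ can be coupled with the limits $X_u$ of independent branching processes started from these seeds, so that $x_{u,J}-X_u\to0$ in probability.*

The condition on $M(\{1,\dots,N\})$ holds with probability $1-o(1)$ by Chebyshev's inequality.

*Proof.* Consider one expansion with reservoir $U$. Put $\beta=1-|U|/N\ge\alpha$, and suppose $\beta\le1/2$. Then

$$\|h_U\|\le2N^{-1/2}\log N+2\|M(U^c)\|/N\le 2N^{-1/2}\log N+C\beta.$$

By (6), a reservoir node of label $b$ enters $F_r$ with probability $q_r(1+t_r(b)+O(\alpha\eta))$, where $q_r=\alpha d_r(1+O(\alpha))$ does not depend on $b$. The number of such nodes has mean

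$$|U|q_r\,\pi_b(1+h_U(b))\big(1+t_r(b)+O(\alpha\eta)\big). \tag{16}$$

By (F2) and a union bound, with probability $1-o(1)$ every such count, in every expansion, is within $C\sqrt{|F|}\log N$ of its mean. Use $\sum_b\pi_be_b=0$ and $\sum_b\pi_bt_r(b)e_b=t_r$. On this event,

$$\begin{aligned}|F_r|&=d_r|F|+O\big(\beta|F|+\sqrt{|F|}\log N\big),\\ M(F_r)&=d_rT_rM(F)+O\big(\beta\|M(F)\|+\sqrt{|F|}\log N+|F|\,\|M(U^c)\|/N\big).\end{aligned} \tag{17}$$

We prove (i) by induction. It holds for $j=0$. Suppose that it holds through round $j\le J$, and consider the next expansions in order. By (17), each new cell has size $O(\Upsilon D^j)$ and $\|M\|=O(\Upsilon(D\mu)^j)$, while

$$\beta=O(\Upsilon D^j/s),\qquad\|M(U^c)\|=O(\ell\Upsilon(D\mu)^j).$$

To justify these bounds, note that $U^c$ consists of the cells created so far and $O(\ell\log N)$ other nodes, and that the sums over earlier rounds are geometric. The terms of (17) involving $\beta$ or $M(U^c)$ are then smaller than the claimed bounds by a factor $O(\Upsilon s^{-\epsilon})=o(1)$. The square-root terms are negligible because $D\mu^2>1$. So the constants depend only on the level within a round.

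Composing (17) over a round, with $\zeta_{u,j}=|F_{u,j}|/D^j$, gives

$$\zeta_{u,j+1}=\zeta_{u,j}+O(\gamma_j),\qquad x_{u,j+1}=\mu^{-1}Sx_{u,j}+O(\gamma_j), \tag{18}$$

where

$$\gamma_j=\Upsilon^2s^{-\epsilon}+\sqrt\Upsilon\,(D\mu^2)^{-j/2}\log N.$$

We have $\|\mu^{-1}S\|=1$ and $\sum_{j\le J}\gamma_j=o(\Upsilon)$, so the induction closes. This proves (i). Part (ii) follows from (17) and $\gamma_J=o(1)$.

For (iii), let $j_0$ be the largest integer with $D^{j_0}\le s^{1/5}$. Then $\sum_{j_0\le j\le J}\gamma_j=o(1)$. Since $S$ is positive semidefinite, $\|(\mu^{-1}S)^{J-j_0}-\Pi\|=O(s^{-c})$ for some $c>0$. By (18),

$$x_{u,J}=\Pi x_{u,j_0}+o(1).$$

Up to round $j_0$, we have $|F|=O(\Upsilon s^{1/5})$ and $\beta+\|h_U\|=O(\Upsilon s^{-1/2})$. By (16) and (F1), the label counts created in one expansion are within

$$O\big(|F|(\beta+\|h_U\|)\big)=O(\Upsilon^2s^{-3/10})$$

in total variation of the Poisson counts of the branching process. The chosen seeds undergo $O(\log N)$ expansions. We can therefore couple them with independent branching processes through round $j_0$, with failure probability $o(1)$. Martingale convergence completes the proof. ∎

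### B.5 Proof of Theorem 5.6

Since $\Pi S\ne0$, some relation $r$ has $\Pi T_r\ne0$. Call the first $\lfloor\ell/2\rfloor$ roots *senders* and the others *receivers*. The scheme has four stages.

1. Expand each sender along $r$, and use the resulting cell as its seed. Each receiver is its own seed.
2. Run $J$ rounds.
3. Expand each sender's cell along $\bar r$. Write $G_u$ for the current cell of root $u$.
4. Insert the senders' cells, without dividing any cell.

The size is $O(\ell\log s)$. All degrees are $O(\log N)$ with high probability, so Lemma B.2 applies. The Poisson coupling in its proof also applies to stage 1.

For a sender $u$ and a receiver $v$, the transcript contains the number $E_{uv}$ of $r$-edges from $G_u$ to $G_v$. Define

$$Z_{uv}=\frac{N}{d_r(D\mu)^{2J}}\Big(E_{uv}-\frac{d_r}N|G_u||G_v|\Big). \tag{19}$$

Condition on the state before stage 4. By (1), the mean of $Z$ is

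$$\bar Z_{uv}=\langle T_rM(G_u),M(G_v)\rangle/(D\mu)^{2J}.$$

This matrix has rank less than $K$. The row and column sums of $\mathbb EE$ are $O(\Upsilon^2D^{2J}/s)$, and $D^{2J}\geq s$. By (F2) and (15), with high probability,

$$\|Z-\bar Z\|\le C\ell\,\Upsilon\log N\,\frac{\sqrt s}{(D\mu^2)^J}=o(\ell).$$

Let $\hat Z$ be the truncation of $Z$ to its top $K$ singular values. The matrix $\hat Z-\bar Z$ has rank at most $2K$ and norm at most $2\|Z-\bar Z\|$. Its Frobenius norm is therefore $o(\ell)$. Thus $\hat Z_{uv}-\bar Z_{uv}\to0$ in probability for a uniformly chosen sender $u$ and receiver $v$.

By Lemma B.2, $(g_u,g_v,\hat Z_{uv})$ converges in law to $(g_u,g_v,Z_\infty)$, where

$$Z_\infty=d_r\langle T_r^*X_u,T_r^*X_v\rangle.$$

Given the labels, $X_u$ and $X_v$ are independent, with means $d_r\Pi T_re_{g_u}$ and $\Pi e_{g_v}$. By (1) and $\sum_a\pi_ae_a\otimes e_a=I$,

$$\mathbb E\big[Z_\infty(W_r(g_u,g_v)-1)\big]=d_r^2\operatorname{tr}\big[(T_r^*\Pi T_r)^2\big]>0.$$

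This expectation remains positive when $Z_\infty$ is replaced by a suitable bounded continuous truncation $\phi(Z_\infty)$. Hence $\mathbb E[\phi(\hat Z_{uv})(W_r(g_u,g_v)-1)]$ has a positive limit.

The matrix $\hat Z$ is a function of $Y$, and sender–receiver pairs make up at least half of all pairs of roots. The Cauchy–Schwarz inequality gives $\liminf\operatorname{Gain}(Y)>0$. ∎

### B.6 Proof of Theorem 5.7

(a) Let $R=\lceil\log^2N\rceil$. By (F3), $\mathcal N_R=\mathcal N_\infty$ with probability $1-o(1)$, in both models.

Use the scheme of Section 4.2 with two changes. Split the cells of depth at most $H$ into singletons before inserting them. Merge the cells of depth $H+1$ by owner. The transcript then determines both $\mathcal N_R$ and the rooted subgraph on depths at most $H$.

That subgraph has $O_H(\ell)$ nodes in expectation. Halt if it has more than $\ell\log s$ nodes, which happens with probability $o(1)$. The size is now $m=\ell s^{o(1)}$, so $\Delta/\ell=s^{-\kappa+o(1)}\to0$. Theorem 5.5 gives both claims.

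(b) Write $T=T_r$ for the single relation. Take $\mathcal W=\{rr\}$, so that $D=d^2$, $S=T^2$, $\mu=\lambda^2$ and $D\mu^4>1$. Follow Appendix B.5 with every root as its own seed, omitting stages 1 and 3.

Then $G_u=V_{u,2J}$, so (19) is a function of the nerve. The limit becomes $Z_\infty=\langle TX_u,X_v\rangle$, with $\mathbb E[X_u\mid g_u]=\Pi e_{g_u}$. Its correlation with $W-1$ is

$$\mathbb E\big[Z_\infty(W(g_u,g_v)-1)\big]=\operatorname{tr}(T\Pi T\Pi)=\lambda^2\operatorname{rank}\Pi>0.$$

The same truncation argument completes the proof. ∎

### B.7 Proof of Theorem 5.8

A scheme can read the depth-$H$ subgraph by singletons and then grow one region from each node of depth $H$. For fixed $H$, the number of these nodes is tight. By (F3), a scheme of size $\log^3N$ therefore determines $Y_H$ with probability $1-o(1)$. Theorem 5.5 proves the first claim.

Now suppose $d\lambda^4>1$. For data $Y$, put

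$$\mathcal E(Y)=\mathbb E\big(\mathbb E[\sigma_1\sigma_2\mid Y]^2\big).$$

We have $NP_{12}=d+d\lambda\sigma_1\sigma_2$, and $Y_H$ is a function of $A$ and independent randomness. The squared error in the theorem thus equals $d^2\lambda^2(\mathcal E(A)-\mathcal E(Y_H))$.

Consider the Poisson broadcast tree of depth $H$. Let $\psi_H$ be the posterior mean of its root spin given the tree and the spins at depth $H$. Let $\tilde\psi_H$ be the posterior mean when each such spin $\sigma_u$ is replaced by the martingale limit $X_u$ of an independent branching process started from it. Here we identify $\mathbb H$ with $\mathbb R$.

The channel $\sigma_u\mapsto X_u$ is symmetric. It is informative because $\mathbb E[X_u\mid\sigma_u]=\sigma_u$. By (F4), $\mathbb E\psi_H^2$ and $\mathbb E\tilde\psi_H^2$ have a common limit $\chi$.

*Upper bound on $\mathcal E(A)$.* Reveal $A$ and all spins except those at depth less than $H$. With high probability the two neighborhoods are disjoint trees, and their sizes are tight. The posterior of the hidden spins is the product of the two tree posteriors, reweighted by the factors from absent edges.

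For a hidden node $i$, those factors have product

$$\exp\Big(-d-d\lambda\sigma_i\sum_j\sigma_j/N+o(1)\Big).$$

Since $\sum_j\sigma_j=o(N)$ with high probability, the reweighting is constant up to a factor $1+o(1)$. By (F3),

$$\limsup_N\mathcal E(A)\le(\mathbb E\psi_H^2)^2$$

for every $H$. Hence $\limsup_N\mathcal E(A)\le\chi^2$.

*Lower bound on $\mathcal E(Y_H)$.* Apply Lemma B.2 with $\mathcal W=\{rr\}$, with the nodes of depth $H$ as seeds, and with $\lceil\log N\rceil$ in place of $\ell$. Define $Z_{uv}$ by (19), with $G_u=F_{u,J}$, for all distinct seeds. By (15), its conditional variance is

$$O\big(\Upsilon^2N/(D\mu^2)^{2J}\big)=o(1).$$

So the root spins, the two trees and $(Z_{uv})_{u\ne v}$ converge jointly in law, and the limit of $Z_{uv}$ is $\lambda X_uX_v$.

In the limit, the posterior mean of $\sigma_1\sigma_2$ given the trees and all $X_u$ is a product of two independent copies of $\tilde\psi_H$. This product does not change if all $X_u$ change sign.

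The products $X_uX_v$ determine whether at least three of the $X_u$ are nonzero. When that is so, they determine $(X_u)$ up to a common sign. When it is not, the posterior mean is zero unless each tree has exactly one nonzero $X_u$. That event has probability $o(1)$ as $H\to\infty$. Indeed, the number of nodes at depth $H$ tends almost surely to 0 or $\infty$, and each has a nonzero $X_u$ independently with a fixed positive probability.

The limiting data therefore have $\mathcal E\ge(\mathbb E\tilde\psi_H^2)^2-o_H(1)$. Finally,

$$\mathcal E(Y)=\sup_\phi\mathbb E\big[2\sigma_1\sigma_2\phi(Y)-\phi(Y)^2\big],$$

where the supremum may be restricted to bounded continuous $\phi$. So $\mathcal E$ is lower semicontinuous under joint convergence in law. Hence

$$\liminf_H\liminf_N\mathcal E(Y_H)\ge\chi^2,$$

which matches the upper bound. ∎

### B.8 Auxiliary Lemmas

**(F1) Poisson approximation.** A sum of independent Bernoulli$(p_i)$ variables is within $\max_ip_i$ in total variation of the Poisson law with the same mean (Barbour & Hall, 1984). Suppose each of several independent trials falls in at most one category, and trial $i$ falls in some category with probability $p_i$. Then the category counts are within $\sum_ip_i^2$ of independent Poisson variables with the same means (Le Cam's inequality). Also,

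$$\operatorname{TV}(\operatorname{Poi}\nu',\operatorname{Poi}\nu)\le|\nu'-\nu|\min(1,\nu^{-1/2}),\qquad\operatorname{KL}(\operatorname{Poi}\nu'\,\|\operatorname{Poi}\nu)\le(\nu'-\nu)^2/\nu.$$

**(F2) Matrix Bernstein inequality** (Tropp, 2012). Let $E$ have at most $N$ rows and columns. Suppose its entries are sums over disjoint sets of independent Bernoulli variables, and all row and column sums of $\mathbb EE$ are at most $v$. With probability at least $1-N^{-3}$,

$$\|E-\mathbb EE\|\le C\big(\sqrt{v\log N}+\log N\big).$$

The $1\times1$ case is the scalar inequality.

**(F3) Distances and neighborhoods.** In the undirected model with $d>1$, all finite distances are $O(\log N)$ with high probability (Bollobás et al., 2007, Theorem 3.16). In the two-community model, the labelled neighborhoods of fixed radius around two given nodes converge in law to independent Poisson$(d)$ broadcast trees (Mossel et al., 2015).

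**(F4) Robust reconstruction** (Yu & Polyanskiy, 2022, Theorem 1). On the binary symmetric Poisson broadcast tree, observe the tree and pass the spins at depth $H$ independently through a fixed informative symmetric channel. As $H\to\infty$, the law of the root's log-likelihood ratio converges to the same limit as with noiseless observations.
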